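# The Minimax Price of Post-Processing for Demographic Parity Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to impose demographic parity in regression is to fit a regressor in each group and pass its output through a monotone transport map. Fukuchi (2025) gave a meta-theorem under which this procedure is fair minimax optimal when the transport maps are $L$-Lipschitz. We determine how far this principle extends, for a known feature law. With no assumption on the maps, a fair minimax rate $n^{-a}$ guarantees that some post-processing algorithm attains the rate $n^{-a(3a+2)/(4a+2)}$, up to logarithms. For every $a\le 2/3$, we construct a two-group model in which no choice of group-wise regressors and monotone maps achieves a better exponent. For example, the fair minimax rate can be $n^{-2/3}$ while the best post-processing rate is $n^{-4/7}$. For $L$-Lipschitz maps, we show that the best post-processing algorithm can lose the full factor $L^2$.

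## 1 Introduction

Demographic parity requires predictions to have the same distribution in every social group. Under the squared loss, the best regressor with this property is a monotone transformation of each group's regression function (Chzhen et al., 2020; Le Gouic et al., 2020). This suggests post-processing: learn each regression function by a conventional method, and then transform the outputs.

Minimax optimal fair regressors were first obtained for specific linear models (Chzhen and Schreuder, 2022; Fukuchi and Sakuma, 2023). Fukuchi (2025) replaced such analyses with a meta-theorem. It bounds the fair minimax error from below by the conventional minimax error. It also bounds the error of post-processing by a constant times $L^2$ times the conventional error, plus a term for estimating the transport maps. Here $L$ is the Lipschitz constant of these maps. The practical message is that the groups can be learned separately and fairness imposed afterwards.

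The meta-theorem leaves open whether the Lipschitz assumption is needed for this message. Steep transport maps magnify estimation errors, but they do so for every algorithm. One could therefore hope that post-processing is always fair minimax optimal, provided the group-wise regressors are well chosen. We show that this is false and find the size of the loss.

**Our contributions.**

(**Suboptimality of every post-processing algorithm**) We construct fixed models in which every post-processing algorithm is polynomially slower than the fair minimax rate, at all large sample sizes. The models have two groups, a uniform scalar feature and binary outcomes. The lower bound holds even if an oracle chooses the monotone maps.

(**A matching meta-theorem**) We bound the best post-processing error in terms of the fair minimax error alone. No Lipschitz, Poincaré or entropy condition is assumed. The bound matches our lower bound up to logarithms.

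(**Sharpness of the factor $L^2$**) With bi-Lipschitz maps and a Poincaré inequality, the fair and conventional minimax errors can be of the same order while every post-processing algorithm is worse by a factor of order $L^2$.

Proofs are collected in Appendix A.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $f_:$ for a family $(f_s)_s$. Minimum and maximum are $\wedge$ and $\vee$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors, and $c,C$ are positive constants that may change between occurrences. Mutual information, in nats, is denoted by $I$.

## 2 Problem Setup and Preliminaries

### 2.1 Fair Regression Problems

There are $M\ge2$ groups, with known positive weights $w_:$ summing to one. A *model* consists of a known feature law $\mu$ on $\mathcal X$ and a class $\mathcal F$ of functions $f:\mathcal X\to[0,1]$ such that $f(X)$ has a density when $X\sim\mu$. The norm of $L^2(\mu)$ is $\|\cdot\|$.

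Independently for each group $s$, we observe $n$ i.i.d. pairs $(X,Y)$ with $X\sim\mu$, $Y\in[0,1]$ and $\mathbb E[Y\mid X]=f_s(X)$. The tuple $f_:\in\mathcal F^M$ is arbitrary. Algorithms may be randomized. Since an algorithm can replace $Y$ by a Bernoulli variable with mean $Y$, restricting to binary outcomes changes none of the minimax errors below. We assume binary outcomes from now on.

**Fairness and accuracy.** A regressor $g_:$ is *fair* if the law of $g_s(X)$ does not depend on $s$. Let $d^2(g_:,g'_:)=\sum_sw_s\|g_s-g'_s\|^2$. The fair Bayes-optimal regressor $\bar f^*_:$ is the fair regressor closest to $f_:$. The error of an algorithm with output $g_:$ is $\sup_{f_:\in\mathcal F^M}\mathbb E\,d^2(g_:,\bar f^*_:)$.

**Optimality.** The fair minimax error $\bar{\mathcal E}_n$ is the infimum of the error over algorithms with fair output. Dropping the constraint changes it by a factor of at most four, because any output can be replaced by a nearly closest fair Bayes-optimal regressor of the model. The conventional minimax error is $\mathcal E_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$, for one group. Averaging the outputs when all groups coincide gives the lower bound of Fukuchi (2025):
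$$\mathcal E_{Mn}\le\bar{\mathcal E}_n.\tag{1}$$

**Definition 1.** A *post-processing algorithm* computes a score $g_s:\mathcal X\to\mathbb R$ from the sample of group $s$, for each $s$. It then computes non-decreasing maps $\vartheta_s$ from all the samples and outputs $(\vartheta_s\circ g_s)_s$. The infimum of the error over such algorithms is $\mathcal E^{\rm pp}_n$.

This covers the algorithm of Fukuchi (2025) run with any group-wise regressors. The scores need not estimate $f_s$, and the output need not be fair. Both restrictions in the definition are needed for a meaningful question. A score trained on all groups could be the fair estimator itself, and a non-monotone map could decode $x$ from an injective score.

### 2.2 Fair Bayes-Optimal Regressors and Ranks

Let $F_f$ and $Q_f$ be the distribution and quantile functions of $f(X)$. The *rank function* $r_f=F_f\circ f$ is uniformly distributed on $[0,1]$, and $f=Q_f\circ r_f$ almost everywhere.

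**Theorem 1** (Chzhen et al., 2020; Le Gouic et al., 2020). *Let $\bar Q=\sum_tw_tQ_{f_t}$. Then $\bar f^*_s=\bar Q\circ r_{f_s}=\vartheta^*_s\circ f_s$, where $\vartheta^*_s=\bar Q\circ F_{f_s}$ is the optimal transport map to the Wasserstein barycenter.*

We will use the classical fact that the comonotone coupling of two real random variables minimizes their mean squared difference. For non-decreasing $Q,Q'$ and uniformly distributed $r,r'$, this fact and the triangle inequality give
$$\|Q-Q'\|_{L^2[0,1]}\le\|Q\circ r-Q'\circ r'\|,\qquad\|Q\circ r-Q\circ r'\|\le2\|Q\circ r-Q'\circ r'\|.\tag{2}$$

## 3 Main Result

**Meta-theorem.** Our upper bound applies to every model in which fair regression is uniformly consistent.

**Theorem 2.** *Suppose that $\bar{\mathcal E}_n\to0$. Let $0<\epsilon\le1/2$, and let $n,k$ be positive integers with $\bar{\mathcal E}_n\le\epsilon$ and $k\le n\wedge\epsilon^{-1/2}$. Then, for $N\ge Cn\ln^3(1/\epsilon)$,*
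$$\mathcal E^{\rm pp}_N\le C\ln(1/\epsilon)\Big(\bar{\mathcal E}_{\lceil n/k\rceil}+\frac{\epsilon^{3/4}}{\sqrt k}\Big),$$
*where $C$ depends only on $w_:$. An algorithm with fair output attains this bound.*

For polynomial rates, optimizing $k$ leads to the exponent
$$a^\star=a\,\frac{3a+2}{4a+2}<a.$$

**Theorem 3.**

1. *Let $0<a\le1$. Every model with $\bar{\mathcal E}_n\lesssim n^{-a}$ satisfies $\mathcal E^{\rm pp}_n\lesssim n^{-a^\star}\ln^4n$.*
2. *Let $0<a\le2/3$, let $w_:=(1/2,1/2)$, and let $\mu$ be uniform on $[0,1]$. There is a class $\mathcal F$ such that, for all large $n$,*
$$\frac{n^{-a}}{\ln^6n}\lesssim\bar{\mathcal E}_n\lesssim n^{-a}\qquad\text{and}\qquad\mathcal E^{\rm pp}_n\gtrsim\frac{n^{-a^\star}}{\ln^6n}.$$

Next we turn to Lipschitz maps. The first part below is Fukuchi's upper bound for a known feature law, included for comparison.

**Theorem 4.** *All constants in this statement are universal.*

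1. *If all maps $\vartheta^*_s$ of a model are $L$-Lipschitz, with $L\ge1$, then $\mathcal E^{\rm pp}_n\le CL^2\mathcal E_n$.*
2. *Let $L\ge L_0$, let $w_:=(1/2,1/2)$, and let $\mu$ be uniform on $[0,1]$. There is a class $\mathcal F$ in which all maps $\vartheta^*_s$ have slopes in $[1/L,L]$ and all laws of $f(X)$ have Poincaré constant at most $4/\pi^2$, such that, for all $n\ge n_0(L)$,*
$$\mathcal E_n\asymp\bar{\mathcal E}_n\asymp\frac{L^2}n,\qquad\mathcal E^{\rm pp}_n\asymp\frac{L^4}n.$$

These theorems have three consequences.

1. The optimality of post-processing does not extend to general transport maps. Better conventional regressors cannot restore it, and neither can better transport map estimators.
2. The loss is nevertheless limited. Post-processing always retains the fraction $(3a+2)/(4a+2)$ of the fair minimax exponent.
3. In Theorem 4(2), fairness itself costs only a constant factor, so the factor $L^2$ is caused by post-processing. The class used there is not convex. Fukuchi (2025) assumes convexity in order to prove (1), which holds here without it.

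**Illustrative Example.** For $a=2/3$ we have $a^\star=4/7$. Ignoring logarithms, a fair algorithm in the model of Theorem 3(2) reaches error $\epsilon$ with $\epsilon^{-3/2}$ samples, while post-processing needs $\epsilon^{-7/4}$. No model with this fair rate requires more.

## 4 Optimal Post-Processing Algorithm and Upper Bound

We describe the algorithm for finite $\mathcal F$. The general case follows by taking a net.

By Theorem 1, group $s$ must estimate its ranks under the loss $\|\bar Q\circ\hat r-\bar Q\circ r_{f_s}\|^2$. This loss depends on the other groups. For any one candidate loss, a group can obtain a good estimator by simulating the other groups. This extends the reduction behind (1).

**Proposition 1.** *Let $\mathcal F$ be finite, $\epsilon>0$ and $\bar{\mathcal E}_n\le\epsilon$. For every $Q\in\{Q_{f'}:f'\in\mathcal F\}$, there is an estimator $g\in\mathcal F$, using $n$ observations from one group, such that for all $f\in\mathcal F$,*
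$$\mathbb E\|Q\circ r_g-Q\circ r_f\|^2+\mathbb E\|g-f\|^2\le C\epsilon.$$
*The constant $C$ depends only on $w_:$.*

Section 5 merges these estimators into one integer-valued ranking that serves all $Q$.

**Algorithm 1.**

1. In each group $s$, compute $\hat f_s\in\mathcal F$ by Proposition 1, for any one $Q$. Compute a ranking $\hat r_s$ by Proposition 2 below.
2. To break ties, let $\tilde r_s$ be the rank function of $\hat r_s+r_{\hat f_s}/2$. Set $g_s=Q_{\hat f_s}\circ\tilde r_s$.
3. Output $\big(\sum_tw_tQ_{g_t}\big)\circ F_{g_s}\circ g_s$.

The last step is the usual barycenter post-processing. It uses no labels, and its output is fair.

**Remark (Limitation).** The first step is an information-theoretic construction. We make no claim about its running time.

## 5 Rank Estimation under an Unknown Loss

**Setup.** In this section $\mathcal F$ is finite and ranks are discrete: each $r_f:\mathcal X\to[K]$ is uniformly distributed. Let $\mathcal Q$ be a finite family of non-decreasing functions $[K]\to[0,1]$, and set $\rho_Q(r,r')=\|Q\circ r-Q\circ r'\|$. As an argument of a loss, $f$ stands for $r_f$.

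Fix $k\le n$ and $\epsilon_1,\epsilon_2>0$. Assume that each $Q\in\mathcal Q$ has two $\mathcal F$-valued estimators. The first uses $n$ observations and has $\rho_Q^2$-risk at most $\epsilon_1$ for every $f$. The second uses $\lceil n/k\rceil$ observations and has risk at most $\epsilon_2$ for every $f$. For $h_0\in\{1,\frac12,\frac14,\dots\}$ and a positive integer $p$, put
$$\ell=\ln(2K/h_0),\qquad\delta=\epsilon_2+\frac{\epsilon_1}{kh_0}+p\epsilon_1+\frac{h_0^2}p.$$

**Proposition 2.** *There is an estimator $\hat r:\mathcal X\to[K]$, using at most $Cn\ell^3$ observations, such that*
$$\mathbb E\rho_Q^2(\hat r,f)\le C\ell\delta+1/K\qquad\text{for all }f\in\mathcal F,\ Q\in\mathcal Q.$$
*The constant $C$ is universal.*

The difficulty is that the bound must not depend on $|\mathcal Q|$, which rules out a union bound over $\mathcal Q$.

### 5.1 Decomposition of the Loss

Let $\tau_Q(y)=\min\{u:Q(u)>y\}$, with value $K+1$ if there is no such $u$. For dyadic $h\in[h_0,1]$ and an integer $0\le i<1/h$, define the *step*
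$$c=(h,i,t_0,t_1,t_2),\qquad t_j=\tau_Q((i+j)h).$$
The set $\mathcal J(Q)$ of steps of $Q$ has at most $2/h_0$ elements. Over all $Q$, there are at most $D=2(K+1)^3/h_0$ different steps.

With $\chi_{t,t'}(u,v)=\mathbf 1\{u\wedge v<t,\ u\vee v\ge t'\}$, define
$$e_c(r,r')=h^2\!\int\chi_{t_0,t_2}(r,r')\,d\mu,\qquad e_c^+(r,r')=h^2\!\int(\chi_{t_0,t_1}+\chi_{t_1,t_2})(r,r')\,d\mu.$$
These depend on $Q$ only through $c$. Small errors are measured by
$$e_Q(r,r')=\int\big(|Q\circ r-Q\circ r'|\wedge4h_0\big)^2d\mu.$$

**Lemma 1.** *We have*

- *(a) $e_c(r,r')\le e_c^+(r,r'')+e_c^+(r'',r')$ for all $r,r',r''$;*
- *(b) $\sum_{c\in\mathcal J(Q)}e_c^+\le4\rho_Q^2$;*
- *(c) $\rho_Q^2\le e_Q+64\sum_{c\in\mathcal J(Q)}e_c$.*

### 5.2 A Weak Learner

Consider a game in which nature chooses $f\in\mathcal F$, $Q\in\mathcal Q$ and a nonempty set $J\subseteq\mathcal J(Q)$. The learner sees only data from $f$, outputs $g\in\mathcal F$, and pays
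$$\mathbf 1\{e_Q(g,f)>C_0\delta\}+\frac1{|J|}\#\Big\{c\in J:e_c(g,f)>\frac{C_0\delta}{|J|}\Big\}.\tag{3}$$

**Lemma 2.** *There are universal constants $C_0,C$ such that, for every prior on $(f,Q,J)$, some learner using at most $Cn\ell^2$ observations pays at most $1/20$ in expectation.*

The proof compares $Q$ with a function $Q'$ that shares $k$ random steps with it. The estimator designed for $Q'$ is accurate on a typical shared step. Once enough data have been seen, new data reveal little about which steps of $Q'$ are shared. Agreeing with that estimator on most steps of $Q'$ therefore means agreeing with it on most shared steps.

## 6 Lower Bound

In our construction, group 2 determines which ranking errors of group 1 are expensive. A fair algorithm can read this from group 2's sample and then test a single hypothesis about group 1. A group-wise score must be prepared for $2^k$ such hypotheses. No information about $f_1$ passes between the groups, since $f_1$ and $f_2$ vary freely.

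Let $k\ge q\ge q_0$ be integers, where $q_0$ is a large universal constant, and let $m=kq$. A *word* is a subset of $[m]\times[q]$ with exactly one element in each column $\{i\}\times[q]$.

**Lemma 3.** *There is a set $\mathcal C$ of $2^k$ words such that*

- *(a) distinct $S,T\in\mathcal C$ satisfy $|S\cap T|\le8k$;*
- *(b) for every $U\subseteq[m]\times[q]$, all but at most $64q$ words $S\in\mathcal C$ satisfy $\big||U\cap S|-|U|/q\big|\le m/8$.*

**Blocks.** A *block* is an interval $B\subseteq[1/4,3/4]$ of length $2mq\omega$. Divide it into $m$ equal consecutive columns and each column into $q$ equal cells, indexed by $[m]\times[q]$. Split each cell into two intervals of length $\omega$, called its *pad* and its *probe*. Let $R_S:B\to B$ reflect each probe in $S$ about its midpoint and fix all other points.

Fix $0<\lambda\le1/2$ and $\sigma\in\{1,q\}$ with $q\lambda^2\le\sigma^2$. Define continuous, piecewise linear functions that fix the left endpoint of $B$:

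- $Q_\circ$ has slope $\lambda$ on probes and $2-\lambda$ on pads.
- $Q_S$ has slope $\sigma$ on the probes in $S$ and $\lambda$ on the other probes. If $\sigma=1$, it has slope $1$ on the pads in $S$ and $2-\lambda$ on the other pads. If $\sigma=q$, it has slope $1-\lambda(q-1)/q$ on every pad.

These are increasing bijections of $B$. They fix the endpoints of every column and, when $\sigma=1$, of every cell. The *shapes* of the block are the $2^{k+1}$ functions $Q_\circ\circ R_S$ and $Q_S$, for $S\in\mathcal C$. Set
$$\nu=\lambda^2m\omega^3,\qquad\Gamma=\sigma^2m\omega^3.$$
Here $\nu$ measures how visible a reflection is in the data, and $\Gamma$ measures the possible cost of missing it. Note that $\nu\le\Gamma/q$.

**The model.** Given countably many disjoint blocks, let $\mathcal F$ consist of all functions on $[0,1]$ that equal some shape on each block and equal the identity elsewhere. Let $\mu$ be uniform and $w_:=(1/2,1/2)$. Reflections preserve measure. Hence, on each block, the pair $(Q_f,r_f)$ is $(Q_\circ,R_S)$ or $(Q_S,\mathrm{id})$. By Theorem 1, the restriction of $\bar f^*_:$ to a block depends only on the two shapes on that block.

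**Proposition 3.** *If some block satisfies $n\nu\le k/40$, then $\mathcal E^{\rm pp}_n\ge c\Gamma$. This remains true if the monotone maps may depend on $f_:$.*

**Proposition 4.** *For every $n$,*
$$\bar{\mathcal E}_n\le C\sum_{\rm blocks}\Big[\min\Big\{\sigma\Gamma,\frac kn,\frac{k^2}{n^2\Gamma}\Big\}+\frac\Gamma q\mathbf 1\{n\nu<C_1k\}+\Gamma e^{-cn\nu}\Big].\tag{4}$$

The constants in both propositions are universal. Theorem 3(2) uses blocks with $\sigma=q$, and Theorem 4(2) uses blocks with $\sigma=1$.

## 7 Related Work: Optimality of Post-Processing

The closest work is Fukuchi (2025). Under regularity conditions, Chzhen et al. (2020) give rates for barycenter post-processing. Feng et al. (2026) give rates for general losses, with an algorithm of the form in Definition 1. Hou and Zhang (2024) prove minimax bounds for post-processing in classification. We know of no earlier result that separates the best post-processing rate from the fair minimax rate for two groups, or that identifies the worst-case exponent.

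Woodworth et al. (2017) show that post-hoc correction for equalized odds can be suboptimal already at the population level. Here post-processing is exact at the population level, so the gap is purely statistical. Omnipredictors (Gopalan et al., 2022; Hu et al., 2023) also serve many downstream tasks with one predictor. Their benchmark is a hypothesis class, rather than the minimax error of each task. Our lower bound is closer in spirit to the cost of adaptation (Brown and Low, 1996), with an unknown loss in place of an unknown parameter class.

Several tools are borrowed. Confidence amplification in a metric space goes back to Nemirovski and Yudin (1983). Combining a minimax argument with majority voting is standard in boosting (Freund and Schapire, 1996). The entropy argument in Lemma 2 is related to correlation rounding (Raghavendra and Tan, 2012). Lemma 3 is a routine random construction of a design in the sense of Nisan and Wigderson (1994), with an added sampling property.

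## 8 Conclusion

Learning each group separately and imposing demographic parity afterwards can cost a power of the sample size. For fair minimax exponents $a\le2/3$, the worst-case post-processing exponent is exactly $a(3a+2)/(4a+2)$. For $L$-Lipschitz maps, the factor $L^2$ cannot be improved. We have not determined the logarithmic factors or the sharp exponent for $a>2/3$, and our upper bound assumes a known feature law.

## A Missing Proofs

### A.1 Proofs for Section 5

**Proof of Lemma 1.** All three claims hold pointwise.

(a) Suppose that $u<t_0$ and $v\ge t_2$. If $z\ge t_1$, then $\chi_{t_0,t_1}(u,z)=1$. Otherwise $\chi_{t_1,t_2}(z,v)=1$.

For the other parts, let $u\le v$ and $\Delta=Q(v)-Q(u)$. Observe that $\chi_{\tau_Q(y),\tau_Q(y')}(u,v)=1$ exactly when $Q(u)\le y$ and $Q(v)>y'$.

(b) At most $\Delta/h$ intervals $[jh,(j+1)h]$ lie in $[Q(u),Q(v))$, and none does unless $h<\Delta$. Each occurs in at most two steps. The sum is thus at most $2\Delta\sum_{h<\Delta}h\le4\Delta^2$.

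(c) If $\Delta\le4h_0$, the first term suffices. Otherwise take a dyadic $h\ge h_0$ with $4h<\Delta\le8h$, and let $i=\lceil Q(u)/h\rceil$. Then $Q(u)\le ih$ and $(i+2)h<Q(v)$. This step contributes $h^2\ge\Delta^2/64$. ∎

**Proof of Lemma 2.** Draw $(f,Q,J)$ from the prior. Let $\eta$ be a small universal constant, chosen at the end.

*Step 1: the learner.* For $Q'\in\mathcal Q$, let $\hat f_{Q'}$ be its first estimator. Run its second estimator on $t$ disjoint samples. Let $\tilde f_{Q'}$ be a run within $\rho_{Q'}$-distance $4\sqrt{\epsilon_2}$ of more than half of the runs, or any run if there is none.

Each run is within $2\sqrt{\epsilon_2}$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the runs are this close except with probability $e^{-t/8}$. Taking $t=O(k\ell)$, we obtain, for each fixed $f$ and $Q'$,
$$\mathbb P\{\rho_{Q'}(\tilde f_{Q'},f)>6\sqrt{\epsilon_2}\}\le\eta^2D^{-2k}.\tag{5}$$

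A *batch* consists of the $O(n\ell)$ observations and the random bits needed to compute all these estimators. Take $\lceil\eta^{-2}\ln D\rceil$ batches $Z_1,Z_2,\dots$, independent given $f$.

For the analysis, let $b=|J|$ and draw $c_1,\dots,c_k$ independently and uniformly from $J$. The variable $A=(b,c_1,\dots,c_k)$ takes at most $D^{2k}$ values. By the chain rule, there is an index $j$, depending only on the prior, with
$$I(A;Z_j\mid Z_{<j})\le2k\eta^2.\tag{6}$$

The learner computes the posterior law $\pi$ of $Q$ given $Z_{<j}$, and computes all the estimators from $Z_j$. It also draws $Q_1,\dots,Q_p$ independently from the prior law of $Q$. It outputs the first $g\in\mathcal F$ satisfying
$$\pi\{Q':\rho_{Q'}(g,\tilde f_{Q'})>6\sqrt{\epsilon_2}\}\le\eta D^{-2k},\qquad\sum_{i=1}^p\rho_{Q_i}^2(g,\hat f_{Q_i})\le\frac{p\epsilon_1}\eta,\tag{7}$$
or a fixed element if there is none. Let $G$ be the event that $f$ itself satisfies (7). By (5) and Markov's inequality, $\mathbb P(G^c)\le2\eta$.

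*Step 2: small errors.* Put $Q_0=Q$ and $\Delta_i(u,v)=|Q_i(u)-Q_i(v)|$. For $0\le i\le p$, define
$$V_i=\frac1K\sum_{u\in[K]}\max_{v\in[K]}\Big[(\Delta_i(u,v)\wedge4h_0)^2-2\sum_{i'\ne i}\Delta_{i'}(u,v)^2\Big]\ge0.$$
We claim that $\sum_iV_i\le64h_0^2$.

Fix $u$, and consider the indices whose maximum is positive and is attained at some $v_i>u$. Let $\alpha_i=(\Delta_i(u,v_i)\wedge4h_0)^2$. For two such indices with $v_i\le v_{i'}$, positivity and monotonicity give
$$\alpha_{i'}>2\Delta_i(u,v_{i'})^2\ge2\alpha_i.$$
These $\alpha_i$ therefore sum to at most $32h_0^2$. The same holds for maximizers to the left of $u$, which proves the claim.

Since $Q_0,\dots,Q_p$ are i.i.d., $\mathbb EV_0\le64h_0^2/p$. Since $r_f$ is uniform, on $G$ we have
$$e_Q(g,f)\le2\sum_{i=1}^p\rho_{Q_i}^2(g,f)+V_0\le8p\epsilon_1/\eta+V_0.$$
Hence $e_Q(g,f)\le64\delta/\eta$ except with probability $3\eta$.

*Step 3: a second loss.* Draw $(Q',J')$ from the conditional law of $(Q,J)$ given $(A,Z_{<j})$, conditionally independently of everything else. Then $(Q',J',A,Z_{<j})$ has the same law as $(Q,J,A,Z_{<j})$. In particular, $|J'|=b$ and $c_i\in J'\subseteq\mathcal J(Q')$. Given $f$, the batch $Z_j$ is independent of $Q'$. Thus (5) holds for this random $Q'$, and
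$$\mathbb E\rho_{Q'}^2(\hat f_{Q'},f)\le\epsilon_1.\tag{8}$$

Given all previously drawn variables, the law of $Q'$ is at most $\pi/\mathbb P(A\mid Z_{<j})$. The denominator is the conditional probability of the realized value of $A$, and its reciprocal has mean at most $D^{2k}$. So the probability that $G$ holds and $Q'$ lies in the exceptional set in (7) is at most $\eta$.

Combining this with (5) and (8), except with probability $5\eta$ we have
$$\rho_{Q'}(g,\hat f_{Q'})\le12\sqrt{\epsilon_2}+\sqrt{\epsilon_1/\eta}.$$
Lemma 1(b) then gives
$$\sum_{c\in J'}e_c^+(g,\hat f_{Q'})\le C_\eta\delta,\tag{9}$$
where $C_\eta$ depends only on $\eta$.

*Step 4: the shared steps remain hidden.* Let $W=(Q',J',Z_{<j})$. Given $W$, the $c_i$ are independent and uniform on $J'$. Moreover, the joint law of all the variables is invariant under permutations of the $c_i$. Therefore
$$kI(c_1;Z_j\mid W)\le I(A;Z_j\mid W)\le I(A;Z_j\mid Z_{<j}).$$
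The second inequality holds because $(Q',J')$ is independent of $Z_j$ given $(A,Z_{<j})$. By (6) and Pinsker's inequality, the law of $c_1$ given $(W,Z_j)$ has expected total variation distance at most $\eta$ from the uniform law on $J'$.

The set
$$J_{\rm bad}=\{c\in J':e_c^+(g,\hat f_{Q'})>C_\eta\delta/(\eta b)\}$$
is determined by $(W,Z_j)$ and the independent variables $Q_1,\dots,Q_p$. Hence $\mathbb P\{c_1\in J_{\rm bad},\,|J_{\rm bad}|\le\eta b\}\le2\eta$. Inequality (9) implies $|J_{\rm bad}|\le\eta b$. Thus, except with probability $7\eta$,
$$e_{c_1}^+(g,\hat f_{Q'})\le C_\eta\delta/(\eta b).\tag{10}$$

*Step 5: accuracy on the shared steps.* Let $N_1$ be the number of indices $i$ with $c_i=c_1$. By exchangeability, Lemma 1(b) and (8),
$$\mathbb E\frac{e_{c_1}^+(\hat f_{Q'},f)}{N_1}=\frac1k\,\mathbb E\sum_{c\in\{c_1,\dots,c_k\}}e_c^+(\hat f_{Q'},f)\le\frac{4\epsilon_1}k,$$
where the sum is over distinct steps. Also $\mathbb E[N_1\mid b]\le1+k/b$ and $b\le2/h_0$. Two applications of Markov's inequality show that, except with probability $2\eta$,
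$$e_{c_1}^+(\hat f_{Q'},f)\le\frac{4\epsilon_1}{\eta^2b}\Big(1+\frac bk\Big)\le\frac{8\delta}{\eta^2b}.\tag{11}$$

By Lemma 1(a), (10) and (11), we have $\mathbb P\{e_{c_1}(g,f)>C_0\delta/b\}\le9\eta$ for a suitable $C_0\ge64/\eta$. Given $(f,Q,J,g)$, the step $c_1$ is uniform on $J$. This probability therefore equals the expectation of the second term in (3). The total expected payment is at most $12\eta$, and we take $\eta=1/240$. ∎

**Proof of Proposition 2.** Nature has finitely many choices. By Lemma 2 and the minimax theorem, one randomized learner $g$ pays at most $1/10$ in expectation against each of them.

Fix $f$ and $Q$. For $c\in\mathcal J(Q)$, let $\gamma_c$ be the smallest $\gamma\ge0$ with $\mathbb P\{e_c(g,f)>\gamma\}\le1/10$. The $b$-th largest $\gamma_c$ is at most $C_0\delta/b$. Otherwise, taking $J$ to be the $b$ steps with the largest $\gamma_c$ would force an expected payment above $1/10$. Hence $\sum_c\gamma_c\le C\ell\delta$.

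Run an odd number $t$ of independent copies of the learner, and let $\hat r$ be the pointwise median of their rank functions. The integrand of $e_c(r,f)$ does not decrease as $r(x)$ moves away from $r_f(x)$. At each $x$, at least $t/2$ copies therefore have an integrand at least as large as that of $\hat r$.

By Hoeffding's inequality, except with probability $e^{-t/25}$, at most $t/4$ copies have $e_c>\gamma_c$. Summing the integrands of the remaining copies then gives $e_c(\hat r,f)\le4\gamma_c$. In the same way, $e_Q(\hat r,f)\le4C_0\delta$ except with probability $e^{-t/25}$.

With $t=O(\ell)$, these at most $1+2/h_0$ bounds hold together with probability at least $1-1/K$. Lemma 1(c) and $\rho_Q\le1$ complete the proof. ∎

### A.2 Proofs of the Upper Bounds

**Proof of Proposition 1.** Let $Q=Q_{f'}$, and take a fair algorithm with error at most $2\epsilon$. Give it the observed sample as group 1, and samples simulated from $f'$ as the other groups. Its first output $\psi$ satisfies $\mathbb E\|\psi-\Psi_f\|^2\le2\epsilon/w_1$, where
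$$\Psi_f=(w_1Q_f+(1-w_1)Q)\circ r_f=w_1f+(1-w_1)Q\circ r_f.$$
Choose $g\in\mathcal F$ minimizing $\|\psi-\Psi_g\|$, so that $\|\Psi_g-\Psi_f\|\le2\|\psi-\Psi_f\|$. The increments of $w_1Q_f+(1-w_1)Q$ dominate those of $(1-w_1)Q$. Hence (2) gives
$$(1-w_1)\|Q\circ r_g-Q\circ r_f\|\le4\|\psi-\Psi_f\|.$$
The triangle inequality then gives $w_1\|g-f\|\le6\|\psi-\Psi_f\|$. ∎

**Proof of Theorem 2.** *Finite classes.* Let $K=\lceil1/\epsilon\rceil$. Use the discrete ranks $\lceil Kr_f\rceil$ and the functions $u\mapsto Q_{f'}(u/K)$, $f'\in\mathcal F$. Every non-decreasing $Q:[0,1]\to[0,1]$ satisfies
$$\|Q(\lceil Kr_f\rceil/K)-Q\circ r_f\|^2\le1/K.$$
By Proposition 1, the assumptions of Section 5 hold with $\epsilon_1=C\epsilon$ and $\epsilon_2=C(\bar{\mathcal E}_{\lceil n/k\rceil}+\epsilon)$.

Choose a dyadic $h_0\le1$ within a factor two of $\epsilon^{1/4}k^{-1/2}$, and let $p=\lceil h_0/\sqrt\epsilon\rceil$. Since $k\le\epsilon^{-1/2}$,
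$$\ell\lesssim\ln(1/\epsilon),\qquad\epsilon\lesssim\delta\lesssim\bar{\mathcal E}_{\lceil n/k\rceil}+\epsilon^{3/4}k^{-1/2}.$$
Proposition 2 yields $\mathbb E\|Q(\hat r_s/K)-Q\circ r_{f_s}\|^2\lesssim\ell\delta$ for every quantile function $Q$ of the class.

In Algorithm 1, $\tilde r_s$ is uniform and comonotone with $\hat r_s$. Therefore
$$\|Q\circ\tilde r_s-Q(\hat r_s/K)\|\le\|Q\circ r_{f_s}-Q(\hat r_s/K)\|,$$
and so $\mathbb E\|Q\circ\tilde r_s-Q\circ r_{f_s}\|^2\lesssim\ell\delta$. The output for group $s$ is $\sum_tw_tQ_{\hat f_t}\circ\tilde r_s$. By (2), its distance from $\bar f^*_s$ is at most
$$\sum_tw_t\big(\|\hat f_t-f_t\|+\|Q_{f_t}\circ\tilde r_s-Q_{f_t}\circ r_{f_s}\|\big).$$
The mean square of this quantity is $O(\ell\delta)$, as required.

*General classes.* We first show that $\mathcal F$ is totally bounded. Fix $\zeta>0$. By (1), for some $t$, an estimator using $t$ observations is within $\zeta/3$ of the truth with probability at least $1/2$, for every $f$. These events are disjoint for the members of a $\zeta$-separated set. Each sample law is at most $2^t$ times the law with fair-coin outcomes. Such a set therefore has at most $2^{t+1}$ elements.

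Now apply the finite case to a $\zeta$-net $\mathcal F_0\subseteq\mathcal F$, with $\zeta=\epsilon/(MN)$. The fair minimax errors of $\mathcal F_0$ are no larger than those of $\mathcal F$. A tuple $f_:$ and its neighbor in the net generate data whose laws are within $\epsilon$ in total variation, for up to $N$ observations per group.

One $[0,1]$-valued algorithm using $n$ observations per group has risk at most $2\epsilon$ at both tuples. Their fair Bayes-optimal regressors are therefore at squared distance at most $10\epsilon$. It follows that the error over $\mathcal F$ is at most twice the error over $\mathcal F_0$, plus $O(\epsilon)$. ∎

**Proof of Theorem 3(1).** Apply Theorem 2 with $\epsilon=Cn^{-a}$ and $k=\lceil n^{a/(4a+2)}\rceil$, which are admissible for large $n$. Both terms in parentheses are $O(n^{-a^\star})$. Taking $n\asymp N/\ln^3N$ gives $\mathcal E^{\rm pp}_N\lesssim N^{-a^\star}\ln^{1+3a^\star}N$. ∎

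**Proof of Theorem 4(1).** Projecting onto $\mathcal F$ gives conventional estimators $g_s\in\mathcal F$ whose risk exceeds $4\mathcal E_n$ by an arbitrarily small amount. Apply step 3 of Algorithm 1 to them. Since $\bar Q=\vartheta^*_s\circ Q_{f_s}$, inequality (2) bounds the distance of the output from $\bar f_s^*$ by
$$\sum_tw_t\|g_t-f_t\|+L\|Q_{f_s}\circ r_{g_s}-Q_{f_s}\circ r_{f_s}\|\le\sum_tw_t\|g_t-f_t\|+2L\|g_s-f_s\|.$$
Squaring and taking expectations proves the claim. ∎

### A.3 Proofs for Section 6

**Proof of Lemma 3.** Draw $2^k$ words independently and uniformly. The size of the intersection of two of them is binomial with mean $k$. Thus (a) fails with probability at most $4^k(e/8)^{8k}<1/2$. When (a) holds for all pairs of draws, the words are distinct.

For fixed $U$, a word violates the inequality in (b) with probability at most $2e^{-m/32}$, by Hoeffding's inequality. For $q\ge128$, (b) therefore fails with probability at most
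$$2^{mq}\big(2^{k+1}e^{-m/32}\big)^{64q}\le(2/e)^{mq}<1/2.\qquad∎$$

Below we use two elementary facts about an affine function of slope $\beta$ on a probe. Its squared norm is at least $\beta^2\omega^3/12$. Its squared distance from its reflection is $\beta^2\omega^3/3$.

**Proof of Proposition 3.** Fix the shapes on all other blocks. Draw $T,S\in\mathcal C$ independently and uniformly, and give group 1 the shape $Q_\circ\circ R_T$. Consider two scenarios: group 2 has shape $Q_T$ in the first and $Q_S$ in the second. The score $g_1$ uses only group 1's sample, so we may use the same realization of it in both.

Let $U$ be the set of probes in which $g_1(x)>g_1(x+\omega/2)$ for at least half of the points $x$ of the probe's left half.

Consider a probe in $T\setminus U$ in the first scenario, or a probe in $(S\cap U)\setminus T$ in the second. On this probe, $\bar f^*_1$ is affine with slope of magnitude at least $\sigma/2$. For a set of points $x$ of measure at least $\omega/4$, every non-decreasing function of $g_1$ either ties $x$ and $x+\omega/2$ or orders them wrongly. The two squared errors then sum to at least $(\sigma\omega/4)^2/2$. Each such probe thus contributes at least $\sigma^2\omega^3/128$ to group 1's squared error.

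It remains to count these probes. On the block, all regression values lie in $[1/4,3/4]$. There, the Kullback–Leibler divergence between Bernoulli laws is at most $16/3$ times the squared difference of their means. Comparing with $Q_\circ$ gives
$$I(T;U)\le\tfrac{16}3\,n\cdot\tfrac\nu3\le k/20.$$

Call a word *exceptional* for $U$ if it violates the inequality in Lemma 3(b). By Fano's inequality for lists,
$$\mathbb P\{T\text{ is exceptional for }U\}\le\frac{I(T;U)+\ln2}{\ln(2^k/(64q))}\le\frac18.$$
The word $S$ is independent of $(T,U)$. It is exceptional or equal to $T$ with probability at most $(64q+1)2^{-k}\le1/8$. Hence, with probability at least $3/4$,
$$|T\setminus U|+|(S\cap U)\setminus T|\ge m-|U\cap T|+|U\cap S|-8k\ge m-\frac m4-8k\ge\frac m2.$$
The average risks in the two scenarios therefore sum to at least $cm\sigma^2\omega^3=c\Gamma$. ∎

**Proof of Proposition 4.** We work on one block and restrict all norms to it.

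*Separation.* Distinct functions $Q,Q'$ among $Q_\circ$ and the $Q_S$ satisfy
$$\Gamma/96\le\|Q-Q'\|^2\le16\sigma\Gamma.\tag{12}$$
For the lower bound, their slopes differ by at least $\sigma/2$ on at least $m/2$ probes. For the upper bound with $\sigma=1$, they differ on at most $2m$ cells, by at most $2\omega$. With $\sigma=q$, they differ by at most $2q\omega$ on the whole block.

Two distinct reflected shapes are at squared distance at least $\nu/3$. By (2) and (12), any two distinct shapes are therefore at squared distance at least $\nu/96$.

*Quantile functions.* Let $\hat f_s=\hat Q_s\circ\hat r_s$ be the least squares shape for group $s$. For a shape $g$, the difference between the squared losses of $g$ and $f_s$ on one observation is bounded by one in absolute value. Its mean is $\|g-f_s\|^2$, and its variance is at most four times its mean. Bernstein's inequality gives
$$\mathbb P\{\hat f_s=g\}\le e^{-n\|g-f_s\|^2/10}.\tag{13}$$
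A union bound over the shapes yields $\mathbb E\|\hat f_s-f_s\|^{2i}\lesssim(k/n)^i$ for $i=1,2$.

By (2), $\|\hat Q_s-Q_{f_s}\|^2\le\|\hat f_s-f_s\|^2$. By (12), the left side is either zero or in $[\Gamma/96,16\sigma\Gamma]$. Thus
$$\Gamma\,\mathbb P\{\hat Q_s\ne Q_{f_s}\}\lesssim\mathbb E\|\hat Q_s-Q_{f_s}\|^2\lesssim\min\Big\{\sigma\Gamma,\frac kn,\frac{k^2}{n^2\Gamma}\Big\}.\tag{14}$$

The algorithm outputs $\frac12(\hat Q_1+\hat Q_2)\circ\tilde r_s$, where $\tilde r_s$ is the identity or some $R_S$, chosen below. Outside the blocks it outputs the identity. This output is fair because $\tilde r_s$ preserves measure. In view of (14), it remains to bound the rank error $\|\bar Q\circ\tilde r_s-\bar Q\circ r_{f_s}\|^2$, which never exceeds $\Gamma$.

*Ranks when $n\nu\ge C_1k$.* Take $\tilde r_s=\hat r_s$. By (13), this is wrong with probability at most $2^{k+1}e^{-n\nu/960}$. For large $C_1$, this is at most $e^{-cn\nu}$.

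*Ranks when $n\nu<C_1k$.* Let $\phi_S=Q_\circ\circ R_S-Q_\circ$. Take $\tilde r_s=R_S$ if $\hat Q_s=Q_\circ$, the other group's estimated shape is $Q_S$, and the sample of group $s$ satisfies
$$\frac1n\sum_{i:X_i\in B}(Y_i-Q_\circ(X_i))\phi_S(X_i)>\frac\nu6.$$
Otherwise take the identity.

If $f_s=Q_\circ\circ R_T$, the statistic has mean $\nu|S\cap T|/(3m)$. This equals $\nu/3$ when $T=S$ and is at most $\nu/12$ otherwise. The summands are bounded by one and have second moment at most $\nu/3$. By Bernstein's inequality, for each fixed $S$ the test decides whether $T=S$ with error probability at most $e^{-cn\nu}$.

Suppose that both quantile functions are estimated correctly. At most one test is then relevant for group $s$, namely the one for the other group's true word. Suppose that this test is correct as well.

The rank error now vanishes unless $f_s=Q_\circ\circ R_T$ and the other group's shape is not $Q_T$. In that case $\tilde r_s$ is the identity, and $\bar Q$ has slope $\lambda$ on all but at most $8k$ probes of $T$. The rank error is at most
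$$\frac\nu3+\frac{8k\sigma^2\omega^3}3\le\frac{3\Gamma}q.$$
The excluded events contribute at most $\Gamma e^{-cn\nu}$ plus a constant times the bound in (14). Summing over the blocks proves (4). ∎

**Proof of Theorem 3(2).** Constants may depend on $a$. For each $j\ge j_0$, take a block of length $j^{-2}$ with
$$q=2^j,\qquad k=\lceil q^{1/a}\rceil,\qquad\sigma=q.$$
Put $n_j=q^{(4a+2)/a^2}$. Since $\omega=j^{-2}/(2kq^2)$,
$$\Gamma=\frac{j^{-6}}{8k^2q^3}\asymp j^{-6}q^{-3-2/a}=j^{-6}q\,n_j^{-a}=j^{-6}n_j^{-a^\star}.$$
Choose $\lambda$ so that $\nu=k/n_j$. As $a\le2/3$,
$$\lambda^2=q^2\nu/\Gamma\asymp j^6q^{5-1/a-2/a^2}\le j^6/q.$$
For large $j_0$, the parameters are therefore admissible and the blocks fit in $[1/4,3/4]$.

Up to constants, the three terms of (4) are bounded by
$$(q\Gamma)^{1-a}(k/n)^a\lesssim q^{1-2(1-a^2)/a}n^{-a}\le q^{-2/3}n^{-a},$$
$$\frac\Gamma q\mathbf 1\{n<C_1n_j\}\lesssim j^{-6}n^{-a},\qquad\Gamma(n\nu)^{-a}\lesssim j^{-6}n^{-a}.$$
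Summing over $j$ gives $\bar{\mathcal E}_n\lesssim n^{-a}$.

For large $n$, take the first block with $n_j\ge40n$. Then $n_j\asymp n$ and $j\asymp\ln n$. Proposition 3 gives $\mathcal E^{\rm pp}_n\gtrsim n^{-a^\star}/\ln^6n$.

Finally, take the first block with $n\nu\le1$, so that $\nu\asymp1/n$ and $j\asymp\ln n$. For $S\ne T$, the pairs of shapes $(Q_\circ\circ R_S,Q_S)$ and $(Q_\circ\circ R_T,Q_S)$ generate samples with Kullback–Leibler divergence at most four. Their fair Bayes-optimal regressors are at squared distance at least $c\Gamma$. Le Cam's two-point bound gives
$$\bar{\mathcal E}_n\gtrsim\Gamma\asymp j^{-6}\nu^a\asymp n^{-a}/\ln^6n.\qquad∎$$

**Proof of Theorem 4(2).** For each $j\ge2$, take a block of length $2^{-j}$ with $\sigma=1$, $\lambda=1/L$ and $k=q=\lfloor L^2\rfloor$.

The ratio of the slopes of any two quantile functions lies in $[1/L,L]$. Hence so does the slope of $\vartheta^*_s=\bar Q\circ Q_{f_s}^{-1}$. Every $Q_f$ is $2$-Lipschitz, and the uniform law on $[0,1]$ has Poincaré constant $1/\pi^2$. The law of $f(X)$ therefore has Poincaré constant at most $4/\pi^2$.

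The values $\nu_j$ form a geometric sequence with ratio $1/8$, and $\Gamma_j=L^2\nu_j$. The three sums in (4) are thus $O(k/n)$, $O(k/n)$ and $O(L^2/n)$. This gives $\bar{\mathcal E}_n\lesssim L^2/n$.

For large $n$, some block has $k/(320n)\le\nu_j\le k/(40n)$, so Proposition 3 gives $\mathcal E^{\rm pp}_n\gtrsim L^4/n$. Together with Theorem 4(1) and (1), we obtain
$$\frac{L^4}n\lesssim\mathcal E^{\rm pp}_n\lesssim L^2\mathcal E_n\le L^2\bar{\mathcal E}_{\lfloor n/2\rfloor}\lesssim\frac{L^4}n,$$
which determines all three errors up to universal constants. ∎
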